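# On the Exact Computational Power of Finite Precision LSTMs: A Strict Hierarchy in the Bits of the Forget Gate

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite precision LSTMs are known to simulate simplified counter machines, which separates them from GRUs and squashing Elman RNNs. We determine their power exactly in fixed-point arithmetic. LSTMs with $b$ fractional bits in the forget gate recognize the same languages as real-time counter machines that can also multiply a counter by $j/2^b$, for $0\le j\le 2^b$, and round. We then show that these classes form a strict infinite hierarchy. For every $b$, a single cell with $b+1$ fractional bits recognizes a language that no LSTM with $b$-bit forget gates recognizes, whatever its width, its depth and the precision of its other components. The reason is arithmetic: each further bit makes a new prime available as a multiplier.

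## 1 Introduction

The languages that a recurrent network can recognize depend on its arithmetic. Weiss, Goldberg and Yahav (2018) studied networks that take one step per input symbol and keep their states at finite precision. They showed that the LSTM can simulate simplified $k$-counter machines (SKCMs), whereas the GRU and the Elman RNN with a squashing activation are finite-state. This bounds the power of the LSTM from below.

Later work sought upper bounds mainly for *saturated* networks, whose gates are 0 or 1. Merrill (2019) placed the saturated LSTM between SKCMs and real-time logarithmic space, and Merrill (2020) compared it with general real-time counter machines. Merrill et al. (2020) built a hierarchy of saturated architectures and left the unsaturated case open. More recent analyses place log-precision RNNs in logarithmic space (Merrill et al., 2026), or describe networks with finitely many values through finite monoids (Nowak et al., 2026). These results do not tell apart two counting LSTMs of different constant precision.

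A finite precision gate need not be saturated, however. One fractional bit already provides the value $1/2$. Do such values add power, and does the gain stop after a few bits?

We characterize fixed-point LSTMs exactly, and show that the gain never stops. Write $\mathrm{LSTM}_b$ for the languages of finite precision LSTMs with $b$-bit forget gates. Write $\mathrm{CL}$ for the languages of general real-time counter machines with resets, and $\mathrm{REG}$ for the regular languages. We obtain

$$\mathrm{REG}\subsetneq\mathrm{SKCM}\subseteq\mathrm{CL}\subseteq\mathrm{LSTM}_0\subsetneq\mathrm{LSTM}_1\subsetneq\mathrm{LSTM}_2\subsetneq\cdots$$

The GRU and the squashing Elman RNN stay within $\mathrm{REG}$ at every precision. Each separation between LSTM classes is witnessed by one cell, and holds against networks of every size.

Hierarchies of other kinds are known for the information content of real weights (Balcázar et al., 1997) and for the number of analog neurons (Šíma, 2020). The closest in spirit to ours is due to Chakrabarti et al. (2026), who prove one-bit precision thresholds for one-layer transformers of given dimensions. Our separation places no bound on the weaker network's dimensions.

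## 2 The RNN Models

Let $[x]_p=2^{-p}\lfloor 2^px+\tfrac12\rfloor$ denote rounding to $p$ fractional bits.

**LSTM.** For $0\le b\le p$, a layer of a *$(b,p)$-LSTM* computes

$$
\begin{aligned}
f_t&=[\sigma(\lambda^f_t)]_b, & i_t&=[\sigma(\lambda^i_t)]_p,\\
o_t&=[\sigma(\lambda^o_t)]_p, & \tilde c_t&=[\tanh(\lambda^c_t)]_p,\\
c_t&=[f_t\circ c_{t-1}+i_t\circ\tilde c_t]_p,\qquad & h_t&=[o_t\circ\tanh(c_t)]_p .
\end{aligned}
$$

Here $\sigma$ is the sigmoid, $\circ$ is the elementwise product, and each $\lambda_t$ is an affine function of the input $x_t$ and of $h_{t-1}$, with arbitrary real weights. Initially $c_0=h_0=0$. The first layer reads one-hot symbols, and each later layer reads the current output of the layer below. An arbitrary function of the final output decides acceptance.

The class $\mathrm{LSTM}_b$ consists of the languages recognized by such networks, for any $p\ge b$, any width and any depth.

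We bound the fractional part of $c_t$ and leave its integer part unbounded. It occupies $O(\log n)$ bits on inputs of length $n$. The unbounded counting of Weiss et al. needs the same convention, since a network with finitely many states is a finite automaton.

**Elman RNN and GRU.** With squashing activations and zero initial state, these networks keep their states in $[-1,1]$. At any fixed precision they therefore recognize only regular languages (Weiss et al., 2018; see also Korsky and Berwick, 2019).

## 3 Power of Scaling

Counter machines add constants to their registers (Fischer et al., 1968). We also let them shrink a register by a constant factor.

**SCM.** An *instruction* is a map $c\mapsto\lfloor fc+d\rfloor$ on the integers, where $f\in[0,1]$ and $d$ are rational. We call $f$ its *multiplier*. A *scaling counter machine* (SCM) has a finite control, $k$ integer counters that start at 0, and an integer $B\ge1$. The control sees a counter $c$ only through its *view*

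$$\langle c\rangle_B=\max(-B,\min(B,c)).$$

At each step, the state, the input symbol and the $k$ views determine the next state and one instruction for each counter. The final state and views determine acceptance.

SKCMs, and the general counter machines of Merrill (2020), are SCMs with multipliers in $\{0,1\}$. Automata that multiply a register by rationals without rounding were studied by Ibarra et al. (1976).

**Rank.** The *rank* of an SCM is the rank of the multiplicative group generated by its nonzero multipliers. Put

$$F_b=\{j/2^b: 0\le j\le 2^b\}.$$

Multipliers from $F_b$ involve only primes up to $2^b$. They thus give rank at most $\pi(2^b)$, where $\pi$ counts primes.

**The languages $K_b$.** For $b\ge1$, let $P_b$ consist of 1 and the odd primes below $2^b$, so that $|P_b|=\pi(2^b)$. We identify each letter of an alphabet with an instruction:

$$
\mathtt a: c+1,\qquad \bar{\mathtt a}: c-1,\qquad
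\mathtt 0:\Big\lfloor \frac c2\Big\rfloor,\qquad
\mathtt 1:\Big\lfloor \frac{c-1}2\Big\rfloor,\qquad
\mu_g:\Big\lfloor \frac{gc}{2^b}\Big\rfloor\quad(g\in P_b).
$$

A word belongs to $K_b$ if running it from $c=0$ leaves $c\ge0$.

Let $\mathrm{val}(v)$ be the value of a binary word $v$, read least significant digit first. Running $v$ from $c$ gives $\lfloor(c-\mathrm{val}(v))/2^{|v|}\rfloor$. For example, $\mathtt a^nv\in K_b$ exactly when $\mathrm{val}(v)\le n$. The definition by a threshold resembles the cut languages of Šíma and Savický (2017), which use exact arithmetic.

## 4 LSTMs as SCMs

As in Weiss et al., a memory cell serves as a counter. In units of $2^{-p}$, its value $C=2^pc$ evolves by

$$C\leftarrow\big\lfloor fC+2^p i\tilde c+\tfrac12\big\rfloor, \tag{1}$$

which is an instruction with multiplier $f\in F_b$. The rounded $\tanh$ reveals only a bounded view of $C$. So every finite precision LSTM is an SCM.

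The converse takes more work. Each gate is a single affine test, while the control of an SCM combines many views arbitrarily. We resolve this by letting the cells run slightly behind the machine.

**Theorem 1.** *For every $b\ge0$, a language belongs to $\mathrm{LSTM}_b$ if and only if an SCM with multipliers in $F_b$ recognizes it. One layer and a linear threshold classifier always suffice.*

The proof is in Appendix A.

**One cell for $K_b$.** Take $p=b$ and $o_t=1$, and let the current letter alone set the other gates:

| letter | $\mathtt a$ | $\bar{\mathtt a}$ | $\mathtt 0$ | $\mathtt 1$ | $\mu_g$ |
|---|---|---|---|---|---|
| $f$ | $1$ | $1$ | $1/2$ | $1/2$ | $g/2^b$ |
| $i$ | $1$ | $1$ | $1/2$ | $1$ | $1/2$ |
| $2^b\tilde c$ | $1$ | $-1$ | $-1$ | $-1$ | $-1$ |

Finite weights give these values, because the rounded activations attain every grid point in their closed ranges. By (1), each letter executes its instruction. Since $\tanh(2^{-b})>2^{-b-1}$, we have $h_t\ge0$ exactly when $C\ge0$. Hence a one-cell $(b,b)$-LSTM without recurrent weights recognizes $K_b$.

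**Summary.** Depth, and precision outside the forget gate, add no languages once we may choose the width and $p$ of a single layer. Some limits of counting also persist. An SCM reaches polynomially many configurations on words of length $n$, so the pigeonhole argument of Weiss et al. excludes marked palindromes from every $\mathrm{LSTM}_b$.

## 5 Separation Results

Can many counters with few multipliers replace one counter with many? Counting configurations does not decide this, since the one-cell network for $K_b$ reaches only $O(n)$ of them. The rank does decide it.

**Theorem 2.** *For every $b\ge1$, an SCM that recognizes $K_b$ has rank at least $\pi(2^b)$.*

The bound is attained by the one-counter machine that defines $K_b$. The role of multiplicative independence recalls the theorem of Cobham (1969), which we do not use.

The proof, in Appendix B, feeds the machine $\mathtt a^n$, then a word of multiplications, and then the binary digits of the result. It has three steps.

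1. To check a block of digits, some counter must hold a fixed fraction of the block's information in its low-order digits.
2. Those low-order digits form a window into the value that the counter had after $\mathtt a^n$. A machine of rank $r$ reaches only an $r$-dimensional family of windows.
3. The multiplications give a $\pi(2^b)$-dimensional family of blocks. If $r<\pi(2^b)$, many nearly independent blocks share a window that is too small for them.

**Theorem 3.** *For every $b\ge0$, we have $\mathrm{LSTM}_b\subsetneq\mathrm{LSTM}_{b+1}$. The language $K_{b+1}$ is recognized by a one-cell $(b+1,b+1)$-LSTM and does not belong to $\mathrm{LSTM}_b$.*

*Proof.* The inclusion follows from Theorem 1 and $F_b\subseteq F_{b+1}$. Section 4 gives the cell. Bertrand's postulate, that $(x,2x]$ contains a prime for every integer $x\ge1$, gives $\pi(2^b)<\pi(2^{b+1})$. By Theorem 2, no SCM with multipliers in $F_b$ recognizes $K_{b+1}$, and Theorem 1 applies. ∎

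We note three consequences.

1. $K_1\notin\mathrm{CL}$. One cell with one fractional bit already recognizes a language beyond all real-time counter machines.
2. The hierarchy is also strict for networks that use at most $b$ fractional bits in all their activations and states.
3. Any finite precision LSTM for $K_b$ uses at least $\pi(2^b)$ distinct forget-gate values in $(0,1)$. Indeed, the SCM of Appendix A needs only the values that occur in some run, since its unused transitions can be given the identity instruction.

## 6 Conclusions

Fixed-point LSTMs recognize exactly the languages of scaling counter machines with dyadic multipliers. Their power grows strictly with every bit of the forget gate, and no width or depth compensates for a missing bit.

Our results concern the standard LSTM with a $\tanh$ output. We leave open the variant with an identity output, which can compare two large counters, and the ReLU network. The separations concern correctness on all inputs. They do not say that the weaker network errs on short inputs, or that training finds the stronger one.

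## Appendix

## A Scaling Counter Machines

We prove Theorem 1. Both directions use the following observation. A monotone function on $\mathbb Z$ with finitely many values is eventually constant in both directions, so it is a function of $\langle c\rangle_B$ for all large $B$.

**From an LSTM to an SCM.** Use one counter $C=2^pc$ per cell, updated by (1) with $d=2^pi\tilde c+\frac12$. Only finitely many triples $(o,f,d)$ are possible. For each of them, the new output

$$\big[\,o\tanh(2^{-p}\lfloor fC+d\rfloor)\,\big]_p$$

is a monotone function of the old $C$ with finitely many values. Choose $B$ so that all these functions depend only on $\langle C\rangle_B$.

The state of the SCM is the tuple of outputs of all layers, which ranges over a finite set. The state and the symbol determine the gates of the first layer. Together with the views, these determine its new outputs, hence the gates of the second layer, and so on. Acceptance is a function of the state.

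**From an SCM to an LSTM.** Let the multipliers lie in $F_b$. We may assume that every $d$ lies in $2^{-b}\mathbb Z$, since rounding $d$ down to this grid does not change $\lfloor fc+d\rfloor$.

On input $w_1w_2\cdots$, let $q_t$ and $c(t)$ be the state and counters after step $t$, and let $I_t$ be the vector of instructions of that step. For $t\le0$, put $c(t)=0$ and let $I_t$ be the identity. Choose $B'\ge B$ so that $\langle\Phi(c)\rangle_B$ is a function of $\langle c\rangle_{B'}$ whenever $\Phi$ is a composition of three of these instructions. Put

$$s_t=(q_t,\ \langle c(t)\rangle_B,\ I_{t-1},\ I_t).$$

The pair $(s_{t-1},w_t)$ determines $q_t$ and $I_t$, and $c(t)=I_tI_{t-1}I_{t-2}\,c(t-3)$. Hence there is a map $\Lambda$ between finite sets with

$$s_t=\Lambda\big(s_{t-1},\,w_t,\,\langle c(t-3)\rangle_{B'}\big).$$

Choose $p\ge b+1$ so large that $2^{b+1-p}|d-\frac12|<1$ for all instructions, and that $[\tanh(2^{-p}v)]_p=2^{-p}v$ for all integers $|v|\le B'$. The second condition can be met because $|\tanh x-x|\le|x|^3/3$.

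All output gates are set to 1. A *Boolean cell* has $f=0$, $\tilde c=1$ and $i\in\{0,1\}$. Its output is its truth value times the positive constant $[\tanh1]_p$. With large enough weights, it can compute any affine threshold test on the finitely many possible pairs $(x_t,h_{t-1})$.

The network maintains the following after step $t$.

1. For each counter $j$, a *counter cell* holds $2^{-p}c_j(t-1)$.
2. For each $j$ and each $1\le v\le B'$, two Boolean *comparison cells* indicate $c_j(t-2)\ge v$ and $c_j(t-2)\le-v$.
3. For each argument $(s,w,y)$ of $\Lambda$, a Boolean *control cell* indicates that $t\ge1$ and $(s_{t-1},w_t,\langle c(t-3)\rangle_{B'})=(s,w,y)$.

At $t=0$ all these values are zero, as required.

Whenever invariant 3 holds, each indicator of $s_t=s$ is affine in $h_t$. For $s\ne s_0$, it is the sum of the truth values of the control cells that $\Lambda$ sends to $s$. For $s=s_0$, it is one minus the other indicators. This holds at $t=0$ too, and it follows that every real function of $s_t$ is affine in $h_t$. The one-hot encoding of a finite control goes back to Minsky (1967).

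Assume the invariants at time $t-1$.

- The instruction $(f,d)$ that $I_{t-1}$ applies to counter $j$ is a function of $s_{t-1}$. We can therefore give its cell the gates $f$, $i=2^{-b-1}$ and $\tilde c=2^{b+1-p}(d-\frac12)$, all of which lie on their grids. By (1), the cell executes this instruction.
- The output of a counter cell is monotone in its value, and equals that value for counters in $[-B',B']$. Each comparison is thus a threshold test on one coordinate of $h_{t-1}$.
- The condition of a control cell is a conjunction of $s_{t-1}=s$, of $w_t=w$, and of comparison values at time $t-1$ or their negations. All these indicators are affine in $(x_t,h_{t-1})$, so their conjunction is a threshold test.

The invariants therefore hold at time $t$. Acceptance is a function of $s_t$, and so is a linear threshold test on $h_t$. ∎

## B Impossibility of Replacing a Prime

We prove Theorem 2. Put $R=\pi(2^b)$, and suppose that an SCM of rank $r<R$ recognizes $K_b$. Logarithms are in base 2. We write $H$ for Shannon entropy and $I$ for mutual information.

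### B.1 The test inputs

**An equality test.** For a word $u$ over the letters $\mu_g$, let $T_u$ be the composition of its instructions and $A_u$ the product of their multipliers. For $n\ge0$ we have $T_u(n)\ge0$ and

$$0\le A_un-T_u(n)\le|u|. \tag{2}$$

Add a letter $\#$ and run two copies of the machine in parallel. The first ignores $\#$, and the second reads it as $\bar{\mathtt a}$. Accept when the first accepts and the second rejects. This gives an SCM $M$ of rank $r$ such that, for binary $v$,

$$M\text{ accepts }\mathtt a^nu\#v\iff\mathrm{val}(v)=T_u(n). \tag{3}$$

Let $M$ have $k\ge1$ counters. Let $\Delta$ be a common denominator of its multipliers, and let $D$ be an integer with $D\ge|d|+1$ for all its instructions. Enlarging $B$ if necessary, assume $B>D$.

**Composite instructions.** Let $\Phi$ be a composition of $j$ instructions whose multipliers have product $\rho$. Induction on $j$ shows that $\Phi$ is nondecreasing and that

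$$|\Phi(c)-\rho c|\le Dj,\qquad \Phi(c+\Delta^j)=\Phi(c)+\rho\Delta^j. \tag{4}$$

For the last identity, the first instruction turns a shift by $\Delta^j$ into a shift by $f\Delta^j$, which is a multiple of $\Delta^{j-1}$. Note that $\rho\Delta^j$ is an integer.

**Parameters.** The nonzero multipliers generate a free abelian group. Fix a basis $\gamma_1,\dots,\gamma_r$. Let $\Gamma$ be the product of all the numerators and denominators of the $\gamma_j$, with $\Gamma=1$ if $r=0$. Put $\kappa=\log(\Gamma^2\Delta)$ and fix an integer $m>\kappa k$.

An integer $G$, depending only on $M$ and $b$, is chosen in Section B.5. We then let an integer $\ell$ tend to infinity. Constants in $O(\cdot)$ may depend on $M$, $b$ and $G$.

**Runs.** Fix an order on $P_b$, and let $U$ consist of the $G^R$ words

$$u=\prod_{g\in P_b}\mu_g^{\ell e_g},\qquad e_g\in\{1,\dots,G\}.$$

They satisfy $|u|\le RG\ell$ and $A_u\le2^{-\ell}$. Put $L=(bRG+2k+1)\ell$. For $0\le n<2^L$ and $u\in U$, we study the accepting run on $\mathtt a^nu\#v$, where $v$ is the $L$-digit binary expansion of $T_u(n)$.

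Time is counted from the end of $\mathtt a^n$, after which the run has $O(\ell)$ steps. Write $c_i(t)$ for counter $i$ at time $t$. The value $c_i(0)$ does not depend on $u$.

*Checkpoint* $s$ is the time $t_s=|u|+1+s\ell$, for $0\le s\le2k+1$. *Block* $s$ runs from $t_s$ to $t_{s+1}$, for $0\le s\le 2k$. The digits read in block $s$, and the digits read after it, have the values

$$X_{u,s}=\lfloor T_u(n)/2^{s\ell}\rfloor\bmod2^\ell,\qquad Y_{u,s}=\lfloor T_u(n)/2^{(s+1)\ell}\rfloor.$$

### B.2 Small, tight and slack counters

**Records.** The *record* at a checkpoint consists of the state and the views at that time, and one further item for each counter. This item is the first time from the checkpoint on, if there is one, at which the counter lies in $(-B,B)$, together with its value then. There are $\ell^{O(1)}$ possible records.

The record and the next $j$ symbols determine the states, views and instructions of the next $j$ steps. To see this, argue by induction on the steps. Since $B>D$, no step takes a counter from $[B,\infty)$ to $(-\infty,-B]$ or back. Its view is therefore constant until its recorded time. From then on its exact value can be computed from the instructions.

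Records play the part of crossing sequences in the cut-and-paste method (Hennie, 1965).

**Intervals.** Put an integer in place of $c_i(t_s)$, and apply to it the instructions that counter $i$ receives in the actual run. Let $J_i(s)$ be the set of integers for which all views, from $t_s$ to the end, agree with the actual ones. Three facts follow.

- By monotonicity, $J_i(s)$ is a possibly unbounded interval containing $c_i(t_s)$.
- It is determined by the record at $t_s$ and the unread input.
- If at time $t_s$ every counter is replaced by a member of its interval, $M$ still accepts. By induction on time, the states, views and instructions are unchanged.

**Status.** Put $E_s=2D\ell(s+1)$ and $E=E_{2k+1}$. Counter $i$ is *small* at time $t$ if

$$|c_i(t)|\le B+E+Dt.$$

A small counter stays small. A counter that has received the multiplier 0 since time 0 is small.

At checkpoint $s$, a counter that is not small is *tight* if some integer within distance $E_s$ of $c_i(t_s)$ lies outside $J_i(s)$. Otherwise it is *slack*.

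**Lemma 1.** *Suppose counter $i$ is tight at checkpoint $s$ and not small at checkpoint $s+1$. Then it is tight at checkpoint $s+1$. Moreover, the composition $\Phi$ of its instructions in block $s$ is not constant on the integers within distance $E_s$ of $c_i(t_s)$.*

*Proof.* Write $c=c_i(t_s)$, and take $z\notin J_i(s)$ with $|z-c|\le E_s$. By (4), the images of $z$ and $c$ stay within $E_s+2D\ell=E_{s+1}\le E$ of each other during the block. The counter is never small in the block, so its absolute value exceeds $B+E$ throughout. The two images thus have the same views in the block.

Their views must differ later, so $\Phi(z)\notin J_i(s+1)$. Since $\Phi(c)\in J_i(s+1)$ and $|\Phi(z)-\Phi(c)|\le E_{s+1}$, both claims follow. ∎

A status can therefore only advance in the order slack, tight, small. There are at most $2k$ changes and $2k+1$ blocks. Hence every run has a *steady* block, in which each counter has the same status at both ends.

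### B.3 Fixing the side information

For every $u\in U$, every checkpoint or block $s$, and every counter $i$, consider the following functions of $n$.

**(a)** The record at $t_s$ and the status of the counter. If it is small, also its value. If it is tight, also a choice of an endpoint of $J_i(s)$ within distance $E_s$ (left or right), and the difference between the counter and that endpoint.

**(b)** The product $A$ of the counter's multipliers from time 0 to $t_s$, and the integer $c_i(t_s)-\lfloor Ac_i(0)\rfloor$.

**(c)** The product $\rho$ of its multipliers in block $s$, and the integer $c_i(t_{s+1})-\lfloor\rho c_i(t_s)\rfloor$.

**(d)** If it is tight at both ends of block $s$, the integers $\xi-c_i(t_s)$ and $\Phi(\xi)-c_i(t_{s+1})$. Here $\Phi$ is as in Lemma 1, and $\xi$ is the least integer within distance $E_s$ of $c_i(t_s)$ with $\Phi(\xi-1)<\Phi(\xi)$. It exists by that lemma.

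A product of $O(\ell)$ multipliers from a fixed finite set has $\ell^{O(1)}$ possible values. All the listed integers are $O(\ell)$, by the definitions and (4). The number of listed functions does not depend on $\ell$. By the pigeonhole principle, all of them are constant on a set

$$S\subseteq\{0,\dots,2^L-1\},\qquad |S|\ge2^L/\ell^{O(1)}.$$

From now on $n$ is uniformly distributed on $S$, and all functional dependencies are meant on $S$. By (a):

- the instructions used in block $s$ are a function of $X_{u,s}$;
- a counter that is tight at checkpoint $s+1$ has a value there that is a function of $Y_{u,s}$.

### B.4 Information in the blocks and in the counters

For a prime $g$, let $\mathrm{ord}_g$ denote the $g$-adic valuation on the nonzero rationals.

**Lemma 2.** *For each block $s$:*

*(i) $H(X_{u,s}\mid Y_{u,s})\ge\ell-O(\log\ell)$ for every $u\in U$.*

*(ii) If $u_1,\dots,u_m\in U$ and the numbers $\mathrm{ord}_gA_{u_j}$ are pairwise distinct for some prime $g$, then*

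$$H(X_{u_1,s},\dots,X_{u_m,s})\ge m\ell-O(\log\ell).$$

*Proof.* Put $\theta_u=A_u2^{-(s+1)\ell}$. Then $\theta_u\le2^{-2\ell}$, and $2^L\theta_u$ is a positive integer. Writing $X,Y$ for $X_{u,s},Y_{u,s}$, we get from (2)

$$Y+2^{-\ell}X\ \le\ \theta_un\ <\ Y+2^{-\ell}(X+|u|+1). \tag{5}$$

(i) By (5), $Y$ takes at most $2^L\theta_u$ values, and each value of $(X,Y)$ comes from at most $(|u|+2)2^{-\ell}/\theta_u$ values of $n$. Therefore

$$H(X,Y)\ge L+\ell+\log\theta_u-O(\log\ell),\qquad H(Y)\le L+\log\theta_u.$$

Subtracting gives (i).

(ii) Write $\theta_j=\theta_{u_j}$. Let $h_1,\dots,h_m$ be integers, not all zero, with $|h_j|<2^\ell$, and put $\omega=\sum_jh_j\theta_j$.

The numbers $\mathrm{ord}_g\theta_j$ are distinct multiples of $\ell$, while $0\le\mathrm{ord}_gh_j<\ell$ for nonzero $h_j$. The nonzero terms of $\omega$ thus have distinct valuations, so $\omega\ne0$. Also $|\omega|<1$ for large $\ell$, and $2^L\omega$ is an integer. With $\chi(x)=\exp(2\pi\sqrt{-1}\,x)$, it follows that $\chi(\omega n)$ has mean zero over the full range $0\le n<2^L$.

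The Fejér kernel

$$\mathcal F(x)=\sum_{|h|<2^\ell}\big(1-|h|2^{-\ell}\big)\chi(hx)=2^{-\ell}\Big(\frac{\sin(\pi2^\ell x)}{\sin(\pi x)}\Big)^2$$

is nonnegative, and is at least $2^\ell/3$ within distance $2^{-\ell-1}$ of an integer. For any reals $x_j$, expanding $\prod_j\mathcal F(\theta_jn-x_j)$ shows that its mean over the full range is 1. So at most $2^L(3\cdot2^{-\ell})^m$ values of $n$ put every $\theta_jn \bmod 1$ in a prescribed arc of length $2^{-\ell}$.

By (5), the value of $X_{u_j,s}$ confines $\theta_jn\bmod1$ to $O(\ell)$ such arcs. Each value of the tuple therefore has probability at most $2^{-m\ell}\ell^{O(1)}$ on $S$, which gives (ii). ∎

**Lemma 3.** *Let $\ell$ be large. For every $u\in U$ there are a block $s$ and a counter $i$, not small at $t_s$, such that $W=c_i(t_s)\bmod\Delta^\ell$ satisfies*

$$I(X_{u,s};W)\ge\ell/k-O(\log\ell).$$

*Proof.* Statuses are constant on $S$, so we can fix a block $s$ that is steady for all $n\in S$. Write $X=X_{u,s}$ and $Y=Y_{u,s}$.

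*Step 1: $X$ is a function of $Y$ and of the tight counters at $t_s$.*

Let $n,\tilde n\in S$ agree on these data, and let their block values be $X$ and $\tilde X$. Take the test input of $n$ and replace the digits of block $s$ by those of $\tilde X$. We show that $M$ accepts this hybrid input. By (3), this forces $X=\tilde X$.

At $t_s$, the hybrid run has the same state as the run of $\tilde n$, and the same small and tight counters. Each slack counter has the same sign in both runs, because the records agree. We claim that the two runs have the same states, views and instructions throughout the block.

Suppose that they have used the same instructions so far. Their states and their small and tight counters then agree. Consider a slack counter. Let $c$ and $c'$ be its values at $t_s$ and $t_{s+1}$ in the run of $n$, and let $\rho$ be the product in (c), which is the same for $n$ and $\tilde n$. Since $|c'|>B+E\ge B+2D\ell$, equation (4) gives

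$$|\rho c|>B+D\ell.$$

In the hybrid run, the counter is now within $D\ell$ of $\rho'c$, where $\rho'$ is a partial product of the multipliers used by $\tilde n$. All multipliers are at most 1, so $\rho'\ge\rho$. The counter therefore has the sign of $c$ and absolute value above $B$. In the run of $\tilde n$ it likewise keeps its sign and stays outside $[-B,B]$, as it is never small in the block. So the views agree and the next instructions agree. This proves the claim.

At $t_{s+1}$, the hybrid run thus has the state, the small counters and the tight counters of $\tilde n$. These equal those of $n$: the state and the small counters are constant on $S$, and the tight counters are functions of $Y$.

Each slack counter is within $D\ell$ of $\rho c$, hence within $2D\ell\le E_{s+1}$ of $c'$. By slackness it lies in its interval $J_i(s+1)$ for the run of $n$. The unread input is that of $n$, so $M$ accepts.

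*Step 2: one tight counter carries much of $X$.*

By Step 1 and Lemma 2(i),

$$\sum_{i\text{ tight}}H\big(c_i(t_s)\mid Y\big)\ \ge\ H(X\mid Y)\ \ge\ \ell-O(\log\ell).$$

Choose a tight counter $i$ for which $c=c_i(t_s)$ satisfies

$$H(c\mid Y)\ge\ell/k-O(\log\ell). \tag{6}$$

*Step 3: its low-order digits suffice.*

Write $c'=c_i(t_{s+1})$ and $N=\Delta^\ell$. Let $\Phi$ and $\rho$ belong to this counter and block. The counter is not small at $t_{s+1}$, so $\rho>0$ and $\rho N$ is a positive integer. Put

$$W=c\bmod N,\qquad V=c'\bmod\rho N.$$

We need four dependencies.

1. *$V$ is a function of $Y$*, because $c'$ is.
2. *$V$ is a function of $W$.* By (c), $c'$ differs from $\lfloor\rho c\rfloor$ by a constant. Adding $N$ to $c$ adds $\rho N$ to $\lfloor\rho c\rfloor$.
3. *$c$ is a function of $(W,Y)$.* The value $Y$ gives $c'$, hence $\lfloor\rho c\rfloor$. This confines $c$ to a half-open interval of length $1/\rho\le N$, in which $W$ identifies it.
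4. *$W$ is a function of $(X,V)$.* Put $\Phi^-(y)=\min\{x:\Phi(x)\ge y\}$. This map is determined by $X$, and (4) gives $\Phi^-(y+\rho N)=\Phi^-(y)+N$. The integer $\xi$ in (d) satisfies $\xi=\Phi^-(\Phi(\xi))$. Hence $c=\Phi^-(c'+\varepsilon_1)+\varepsilon_2$ for integers $\varepsilon_1,\varepsilon_2$ that are constant on $S$. Now reduce modulo $N$.

Using dependencies 4, 2, 1 and 3 in this order,

$$
\begin{aligned}
I(X;W)=H(W)-H(W\mid X)&\ge H(W)-H(V)\\
&=H(W\mid V)\ \ge\ H(W\mid Y)\ \ge\ H(c\mid Y).
\end{aligned}
$$

With (6), this proves the lemma. ∎

### B.5 Too many blocks for one window

For each $u\in U$, take $s$ and $i$ from Lemma 3, and let $A$ be the product in (b). The counter is not small, so $A>0$. Write

$$A=\gamma_1^{a_1}\cdots\gamma_r^{a_r}.$$

There are at most $(RG+2k+1)\ell$ factors in the product, so $|a_j|\le C_0G\ell$, where $C_0$ depends only on $M$ and $b$. Give $u$ the label

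$$\big(s,\ i,\ \lfloor a_1/\ell\rfloor,\dots,\lfloor a_r/\ell\rfloor\big).$$

There are at most $C_1G^r$ labels, where $C_1$ is independent of $G$ and $\ell$. Since $r<R$, we can fix $G$ with $G^R>C_1G^rm^R$. Then more than $m^R$ words share a label.

**Independent blocks.** Consider the vector of the $R$ valuations $\mathrm{ord}_gA_u$, over the primes $g\le2^b$. It determines $u$: an odd prime $g$ gives $\ell e_g$, and the prime 2 gives $-b\ell\sum_{g\in P_b} e_g$. Among more than $m^R$ distinct such vectors, some coordinate takes at least $m$ values.

We thus obtain words $u_1,\dots,u_m$ that share a label and satisfy the hypothesis of Lemma 2(ii). Write $X_j=X_{u_j,s}$, and let $W_j$ be the corresponding variable of Lemma 3.

**A common window.** From the shared label, define

$$A_0=\prod_{j=1}^r\gamma_j^{\ell\lfloor a_j/\ell\rfloor},\qquad Z=\big\lfloor\Gamma^\ell A_0\,c_i(0)\big\rfloor\bmod\Gamma^{2\ell}\Delta^\ell.$$

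The variable $Z$ is the same for all $m$ words, and $H(Z)\le\kappa\ell$.

For each of these words, $A/A_0=x/y$ with positive integers $x,y$ dividing $\Gamma^\ell$. So $A=\Gamma^\ell A_0/h$, where $h=\Gamma^\ell y/x$ is a positive integer dividing $\Gamma^{2\ell}$. It follows that

$$\lfloor Ac_i(0)\rfloor=\Big\lfloor\frac{\lfloor\Gamma^\ell A_0\,c_i(0)\rfloor}{h}\Big\rfloor,$$

and that $Z$ determines this integer modulo $\Delta^\ell$. By (b), the integer differs from $c_i(t_s)$ by a constant. Each $W_j$ is therefore a function of $Z$.

Since $H(X_j)\le\ell$, Lemma 3 now gives

$$H(X_j\mid Z)\le\ell-\ell/k+O(\log\ell).$$

Combining this with Lemma 2(ii),

$$
\begin{aligned}
m\ell-O(\log\ell)\le H(X_1,\dots,X_m)&\le H(Z)+\sum_{j=1}^mH(X_j\mid Z)\\
&\le m\ell-\Big(\frac mk-\kappa\Big)\ell+O(\log\ell).
\end{aligned}
$$

As $m>\kappa k$, this fails for large $\ell$. No SCM of rank below $\pi(2^b)$ recognizes $K_b$. ∎
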